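# THE BEST RATE OF CONVERGENCE IN EMPIRICAL BAYES ESTIMATION UNDER LIN'S CONDITIONS: FAMILIES ON THE LINE

Claude

*Autonomous unpublished manuscript*

Lin (1975) obtained empirical Bayes rates with exponent below $1/3$ for continuous exponential families under four conditions. They require a bounded $r$th derivative of the marginal density, a square integrable logarithmic derivative of the carrier, a moment of order $p>2$ for the Bayes rule, and a bound of order $t^\beta$ on the probability that the marginal density is below $t$. For squared error estimation of the natural parameter, with a known carrier that is positive on the whole real line, we determine the best exponent these conditions can guarantee. An estimator attains it, up to a logarithmic factor, uniformly over such families. Conversely, we construct an infinitely smooth family in which every sequence of estimators fails, at some fixed prior, to attain a larger exponent. For bounded Bayes rules the exponent is $(2r+2-\gamma)/(3r+5-2\gamma)$, where $\gamma=\max(2,r\beta)$. For finite $p$ it is less than $(p+1)/(p+3)$, however large $r$ may be.

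*Key words and phrases.* Empirical Bayes estimation, exponential family, regret, rate of convergence, individual lower bound.

**1. Introduction.** Let $r\ge2$ be an integer and let $h$, the carrier, be a known positive function on $\mathbb R$ with $r$ continuous derivatives. Consider the densities

$$f(x\mid\theta)=h(x)e^{-\theta x}/Z(\theta),\qquad \theta\in\Omega=\{\theta\ge0: Z(\theta)<\infty\},$$

where $Z(\theta)$ is the normalizing integral. A prior $G$ on $\Omega$ gives the marginal density

$$f_G=h\psi_G,\qquad \psi_G(x)=\int e^{-\theta x}Z(\theta)^{-1}\,dG(\theta).$$

The function $\psi_G$ is nonincreasing and log-convex, and it extends to an entire function with $|\psi_G(z)|\le\psi_G(\operatorname{Re}z)$. Under squared error the Bayes estimator of $\theta$ is

$$d_G=-\psi_G'/\psi_G=h'/h-f_G'/f_G. \tag{1.1}$$

In the empirical Bayes problem of Robbins (1964), $G$ is unknown and a rule $d_n$ is built from $n$ independent observations with density $f_G$. Its regret is

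$$R_n(d_n,G)=E\int(d_n-d_G)^2f_G\,dx. \tag{1.2}$$

This is the excess of its risk over the Bayes risk whenever the latter is finite.

Let $0<\beta\le1$ and $2<p\le\infty$, and write $P_G$ for the marginal law. We study the following conditions, in which $L$ is a finite constant.

(A1) $\sup_x|f_G^{(r)}(x)|\le L$.

(A2) $\int(h'/h)^2f_G\,dx\le L$.

(A3) $\|d_G\|_{L^p(P_G)}\le L$.

(A4) $P_G\{x:f_G(x)\le t\}\le Lt^\beta$ for all $t>0$.

For the estimation of $\theta$, these are the hypotheses of Corollary 3.2.1 ($p<\infty$) and Corollary 3.2.2 ($p=\infty$) of Lin (1975), who also allows a half-line as sample space. His rate has exponent

$$\frac{\beta'(r-1)}{(\beta'+2)(r+1)}<\frac13,\qquad \beta'=\beta(1-2/p). \tag{1.3}$$

Faster rates have since been found under other assumptions. Singh (1976, 1979) improved the kernel method, reaching the exponent $2(r-1)/(2r+1)$; his lower bounds concern his own estimators. Li, Gupta and Liese (2005) obtained, in regular cases, rates within logarithmic factors of $1/n$, together with a minimax lower bound of order $1/n$. Polyanskiy and Wu (2021) showed that logarithmic factors are necessary in the normal and Poisson families. For the normal family with a $p$th moment bound on the prior, the exponent is $p/(p+1)$; see Jiang and Zhang (2009), Shen and Wu (2022) and, for the exact order, Liu (2026). Karunamuni (1996) gave lower bounds for testing, and Benhaddou and Pensky (2013) studied the error at a point. Zhang (2026) obtained nearly parametric rates for the marginal density in a wide class of exponential families. To our knowledge, the best regret obtainable from (A1)–(A4) has not been determined.

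To state the answer, put

$$s=1/p,\qquad \gamma=\max(2,r\beta),\qquad \kappa=\kappa(\mu)=(1+s)\mu-r-1,$$

and define

$$Q(\mu)=\begin{cases}\dfrac{\mu-2\kappa}{r+3-2\kappa}&\text{if }\kappa\le1,\\[2ex] \dfrac{\mu-3+\kappa}{r-2+3\kappa}&\text{if }\kappa\ge1,\end{cases}\qquad\qquad q=\min_{\gamma\le\mu\le r+1}Q(\mu). \tag{1.4}$$

We prove that regret $n^{-q}(\log n)^C$ is attainable under (A1)–(A4) for every $h$ as above. We also construct an $h$ for which no larger exponent can be guaranteed, even with constants that depend on the prior, as Lin's do.

The function $Q$ is monotone on each side of $\mu_0=(r+2)/(1+s)$. Hence the minimum is attained at $\gamma$, $\mu_0$ or $r+1$, and each case occurs. For $\beta=1$ and $(r,p)=(2,\infty)$, $(5,3)$, $(11,3)$, respectively, $q$ equals $4/7$, $13/24$, $13/21$, while (1.3) equals $1/9$, $2/21$, $5/42$.

Two consequences deserve mention. First,

$$q=\frac{2r+2-\gamma}{3r+5-2\gamma}\qquad\text{if }p=\infty. \tag{1.5}$$

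The priors in our lower bound then have bounded support. Thus a bounded parameter and a smooth marginal density with finite Fisher information do not ensure a nearly parametric regret. With $\beta=1$, (1.5) equals $(r+2)/(r+5)$, so Singh's exponent cannot be obtained from Lin's conditions when $r\ge5$.

Second, $q$ is at most

$$q_1=Q(r+1)=\begin{cases}\dfrac{(r+1)(1-2s)}{(r+1)(1-2s)+2}&\text{if }p\ge r+1,\\[2ex] \dfrac{p(r-2)+r+1}{p(r-2)+3(r+1)}&\text{if }p\le r+1.\end{cases} \tag{1.6}$$

For finite $p$ and every $r$, this is less than $(p+1)/(p+3)$, which is in turn less than the normal exponent $p/(p+1)$.

The two branches of (1.4) come from two obstructions. Suppose the marginal density has many bumps of width $w$ and height $w^r$, with total probability $w^\mu$. Condition (A3) leaves room to give each bump its own interval of parameter values, of length about $w^{-\kappa}$. If $\kappa\le1$, the prior can tilt the bump by an amount that is hard to detect. If $\kappa>1$, the prior can change the depth of a narrow quadratic minimum inside the bump.

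The estimator is defined in Section 2 and its rate is proved in Section 3. The lower bound is given in Section 4, along with an example showing that the uniform upper bound does not extend to half-lines. We treat only the estimation of $\theta$ itself, and we do not optimize the logarithmic factors.

**2. Empirical Bayes estimators.** Put

$$\Lambda=(\log n)^2,\qquad \eta=\Lambda/n,\qquad T=\Lambda n^{q_1/(p-2)},$$

with $T=\Lambda$ when $p=\infty$. Let $\mathcal H$ be the set of priors $H$ with $\sup|f_H^{(r)}|\le\Lambda$. Give it the separable topology of convergence of $f_H$ in $L^1$, together with locally uniform convergence of $f_H$ and $f_H'$. If $\mathcal H$ is nonempty, fix a dense sequence $H_1,H_2,\dots$ in it.

Let $P_n$ be the empirical measure. Call $H_i$ *admitted at* $x$ if

$$f_{H_i}(x)>e^{-\Lambda}\qquad\text{and}\qquad \sup_J\big|P_{H_i}(J)^{1/2}-P_n(J)^{1/2}\big|<\tfrac12\eta^{1/2}, \tag{2.1}$$

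where $J$ ranges over all intervals. Among the priors admitted at $x$, let $H$ be the first for which $|f_H'(x)/f_H(x)|$ is within $1/n$ of the infimum. Define

$$d_n(x)=\min\{d_H(x),T\}, \tag{2.2}$$

and put $d_n(x)=0$ if no prior is admitted. This rule is measurable and does not depend on $\beta$ or $L$. It serves to establish the rate, and we make no claim about its computation. The device of minimizing a measure of roughness over a confidence set is familiar from Donoho (1988).

For the rest of this section and in Section 3, fix $G$ satisfying (A1)–(A4) and write $f,d,P$ for $f_G,d_G,P_G$. Constants $C$ and $n_0$ depend only on $r,\beta,p,L$, and we always take $n\ge n_0$. In particular, $G\in\mathcal H$. We write $U\preceq V$ if $U\le\Lambda^CV$, and $U\approx V$ if also $V\preceq U$.

The regret can be bounded by a nonrandom quantity. Let $\mathcal F$ consist of those $H\in\mathcal H$ for which

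$$|P_H(J)^{1/2}-P(J)^{1/2}|\le\eta^{1/2}\qquad\text{for all intervals }J. \tag{2.3}$$

Let $D=\{2+2/(p-2)\}/\beta$. Put $\rho(x)=0$ if $f(x)\le n^{-D}$, and otherwise put

$$\rho(x)=\min\Big\{T,\ \Big|\frac{f'(x)}{f(x)}\Big|,\ \sup_{H\in\mathcal F:\ f_H(x)>e^{-\Lambda}}|d_H(x)-d(x)|\Big\}.$$

Write $\Delta(J)=\int_J\rho^2f\,dx$.

LEMMA 2.1. $R_n(d_n,G)\le C\Delta(\mathbb R)+Cn^{-q_1}$.

PROOF. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) give, for $t>0$,

$$\Pr\Big\{\sup_J|P_n(J)^{1/2}-P(J)^{1/2}|>t\Big\}\le8(2n+1)^2e^{-nt^2/4}.$$

Take $t=\eta^{1/2}/3$. The exceptional event then has probability $o(T^{-2}n^{-1})$.

Outside this event every admitted prior belongs to $\mathcal F$. Moreover, if $f(x)>n^{-D}$, all $H_i$ sufficiently close to $G$ are admitted at $x$. The selected prior therefore has $|f_H'/f_H|\le|f'/f|+1/n$ at $x$. By (1.1),

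$$|d_n(x)-\min\{d(x),T\}|\le2\rho(x)+1/n.$$

In all cases the left side is at most $T$, and $T^2P\{f\le n^{-D}\}\le1/n$ by (A4). Finally, $\int(d-T)_+^2f\le L^pT^{2-p}\le Cn^{-q_1}$ for finite $p$, and this integral vanishes for $p=\infty$. ∎

**3. Rates of convergence.** We begin with two facts about the exponent.

LEMMA 3.1. *On $[\gamma,r+1]$ we have $0<Q<1$, and $Q>1/3$ if $r\ge3$. If $\mu$ is in this range and $\kappa(\mu)\ge1$, then $(\mu-2)/(r+1)\ge q$.*

PROOF. In both branches of (1.4) the denominator is at least $r+1$ and exceeds the numerator. Since $s<1/2$, we have $3\mu>2(r+1+\kappa)$. In both branches it follows that three times the numerator, minus the denominator, exceeds $r-3$. This proves the first assertion.

For $\kappa\ge1$,

$$Q(\mu)=\frac{(\mu-2)+(\kappa-1)}{(r+1)+3(\kappa-1)}$$

lies between $(\mu-2)/(r+1)$ and $1/3$. This gives the second assertion when $r\ge3$. When $r=2$, we have $\gamma=2\le\mu_0\le\mu$, and $(\mu-2)/3\ge Q(\mu_0)$. ∎

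We use two classical inequalities for a polynomial $\Pi$ of degree at most $k$ on an interval $J$; see Borwein and Erdélyi (1995). Markov's inequality is $\sup_J|\Pi'|\le2k^2|J|^{-1}\sup_J|\Pi|$. Remez's inequality is $\sup_J|\Pi|\le(4|J|/|E|)^k\sup_E|\Pi|$ for $E\subset J$ of positive measure.

Call an interval $J$ *uneven* if $\sup_Jf>2\inf_Jf$. Let $3J$ be the concentric interval of three times the length.

LEMMA 3.2. *Let $J$ be an interval of length $t$. If $|g^{(r)}|\le2\Lambda$ on $\mathbb R$, then for $0\le j\le r$,*

$$t^j\sup_{3J}|g^{(j)}|\le C\Big(t^{-1}\sup_{J'}\Big|\int_{J'}g\Big|+\Lambda t^r\Big), \tag{3.1}$$

*where $J'$ ranges over the subintervals of $J$. Also, for $E\subset J$ of positive measure,*

$$\sup_Jf\le C(t/|E|)^{r-1}\{P(E)/|E|+\Lambda t^r\}, \tag{3.2}$$

*and*

$$\sup_J f'^2/f\le C\{P(J)t^{-3}+\Lambda t^{r-2}\}. \tag{3.3}$$

*Disjoint uneven intervals of length $t$ have total probability at most $Ct^2$.*

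PROOF. Subtract a Taylor polynomial of degree $r-1$. Then (3.1) follows from the equivalence of norms on polynomials of that degree. Likewise, (3.2) follows from Remez's inequality, since $f\le2P(E)/|E|$ on at least half of $E$.

Inequality (3.3) is a local form of that of Glaeser (1963). With $Y=C\{P(J)/t+\Lambda t^r\}$, (3.1) gives $|f'|\le Y/t$ and $|f''|\le Y/t^2$ on $3J$. For $x\in J$, therefore,

$$0\le f\{x-t^2f'(x)/Y\}\le f(x)-t^2f'(x)^2/(2Y).$$

If $J$ is uneven, then $\sup_J\sqrt f\le C\int_J|(\sqrt f)'|$, so $P(J)\le Ct^2\int_Jf'^2/f$. The last assertion follows because $\int f'^2/f\le2L+2L^2$, by (1.1), (A2) and (A3). ∎

Taking $t=1$ shows that $f_H\le C\Lambda$ for all $H\in\mathcal H$, and that $|f'|\le C\Lambda$ and $f'^2/f\le C\Lambda$.

We now construct a partition of the line that serves for all priors in $\mathcal H$ at once. The function

$$V=\sup_{H\in\mathcal H}\log\psi_H$$

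is finite, convex and nonincreasing, and $he^V\le C\Lambda$. Let $\tau$ be minus its right derivative, so that $\tau$ is nonnegative and nonincreasing. If $H\in\mathcal H$ and $f_H(x)>e^{-\Lambda}$, then

$$\log\psi_H(x)\ge V(x)-2\Lambda. \tag{3.4}$$

By convexity, $\log\psi_G(x)-td(x)\le V(x+t)\le V(x)-t\tau(x+t)$. Hence

$$d(x)\ge\tau(x+t)-2\Lambda/t\qquad\text{if }f(x)>e^{-\Lambda},\ t>0. \tag{3.5}$$

Consider the dyadic intervals $I$, of length $\ell\le n$ and center $x_I$, for which

$$\tau(x_I-\Lambda^2\ell)-\tau(x_I+\Lambda^2\ell)\le1/(\Lambda^2\ell). \tag{3.6}$$

The maximal ones will be called *cells*. They partition $\mathbb R$, because $\tau$ is locally bounded. The dyadic parent of a cell of length at most $n/2$ violates (3.6). So if $x$ lies in a cell of length at most $\min(t,n/2)$, then

$$\tau(x-3\Lambda^2t)-\tau(x+3\Lambda^2t)\ge1/(2\Lambda^2t). \tag{3.7}$$

The next lemma uses polynomials of slowly growing degree to pass from a density error to an error in its logarithmic derivative. Chen and Wu (2026) and Liu (2026) use such approximations in the normal family. Here the weight is not explicit, and an exceptional interval is needed.

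LEMMA 3.3. *Let $I$ be a cell of length $\ell$. Then $\rho\le1/\ell$ on $I$. There is a number $A$, $1\le A\preceq1$, the same for all cells, such that for every power of two $t\le\ell$,*

$$\Delta(I)\le A\{\eta/t^2+\Delta(J)\}. \tag{3.8}$$

*Here $J$ is either empty or an uneven subinterval of $I$ of length $t$ with $P(J)\le At^{r+1}$.*

PROOF. Let $x_0\in I$ and $H\in\mathcal F$, with $f(x_0)$ and $f_H(x_0)$ both greater than $e^{-\Lambda}$. Put $\theta_I=\tau(x_I)$. By (3.6), the convex function

$$U(x)=\log\psi_H(x)-V(x_I)+\theta_I(x-x_I)$$

is at most $1$ for $|x-x_I|\le\Lambda^2\ell$. By (3.4), $U(x_0)\ge-2\Lambda$. Reflection about $x_0$ gives $U(x)\ge-5\Lambda$ for $|x-x_I|\le\Lambda^2\ell/2$. On this smaller interval, convexity then gives

$$|d_H-\theta_I|=|U'|\le12/(\Lambda\ell).$$

The same holds for $G$, which proves that $\rho\le1/\ell$.

The entire function $\psi_H(z)e^{\theta_I(z-x_I)}/\psi_H(x_I)$ equals $1$ at $x_I$ and has modulus at most $2$ for $|z-x_I|\le50\ell$. By Schwarz's lemma it is within $1/8$ of $1$ for $|z-x_I|\le2\ell$. Again the same holds for $G$. Thus $\phi=\log(\psi_H/\psi_G)$ is analytic on the latter disc, with $|\phi-\phi(x_I)|\le1$. Its Taylor polynomial $\Pi$ of degree $k=\lceil\Lambda\rceil$ satisfies

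$$|\phi-\Pi|+\ell|\phi'-\Pi'|\le C2^{-k}\qquad\text{on }I.$$

Since $|\phi(x_0)|\le2\Lambda$, we also have $|\Pi|\le3\Lambda$ on $I$.

For $1/n\le y\le1$, the set $\{x\in I:|\Pi(x)|>y\}$ consists of at most $2k+2$ intervals. On each of them, $f_H/f$ is everywhere above $e^{y/2}$ or everywhere below $e^{-y/2}$. By (2.3), each has probability at most $C\eta/y^2$. Integrating over $y$, and using $|\Pi|\le3\Lambda$ where $|\Pi|>1$, gives $\int_I\Pi^2f\preceq\eta$.

Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials for the weight $f$ on $I$. They do not depend on $H$. Since $\phi'=d-d_H$, the Cauchy–Schwarz inequality yields

$$\rho^2\preceq\eta\sum_{i=0}^k(\pi_i')^2+\eta/\ell^2\qquad\text{on }I. \tag{3.9}$$

Divide $I$ into dyadic intervals $J$ of length $t$. Call $J$ *thin* if it has a subinterval of length $t/(4k^2)$ on which the mean of $f$ is less than $\Lambda^{-2r}\sup_Jf$. A thin interval is uneven, and (3.2) shows that it has $\sup_Jf\preceq t^r$.

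Suppose that $J$ is not thin. By Markov's inequality, $|\pi_i|\ge\frac12\sup_J|\pi_i|$ on a subinterval of length $t/(4k^2)$. Hence $P(J)\sup_J\pi_i^2\preceq\int_J\pi_i^2f$, and a second use of that inequality gives

$$\int_J(\pi_i')^2f\preceq t^{-2}\int_J\pi_i^2f. \tag{3.10}$$

Inequality (3.10) also holds when $J$ is at distance at least $t$ from all zeros of $\pi_1,\dots,\pi_k$, for then $|\pi_i'/\pi_i|\le k/t$ on $J$.

By (3.9), the intervals of these two kinds together contribute $\preceq\eta/t^2$ to $\Delta(I)$. At most $3k^2$ intervals remain, and all are thin. If any remain, take the one with the largest $\Delta(J)$. ∎

The next two lemmas express the restrictions imposed by (A3) and (A4).

LEMMA 3.4. *Suppose that $K\ge1$ distinct dyadic intervals of length $t$ each have probability at least $m=v^{r+1}$, where $n^{-C}\le v\preceq t$. Put $M=Km$. Then*

$$M\preceq v^{r\beta}. \tag{3.11}$$

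*Suppose also that $K\ge\Lambda^7$ and that each interval contains a cell of length at most $\min(\ell,n/2)$, where $\ell\le t$. Then*

$$K/\ell\preceq M^{-s}. \tag{3.12}$$

PROOF. Each of the intervals $J$ satisfies $m\preceq\int_J\min(f,v^r)$. This is clear if $\sup_Jf\le\Lambda^2v^r$. Otherwise, choose a subinterval of length $\min(v,t)$ on which $f$ somewhere exceeds $\Lambda^2v^r$. By (3.2), $f\ge v^r$ on at least half of it, and the claim follows.

On the other hand, (A4) gives

$$\int\min(f,v^r)\le P\{f\le v^r\}+\sum_{j\ge0:\ 2^jv^r\le C\Lambda}2^{-j}P\{f\le2^{j+1}v^r\}\preceq v^{r\beta}.$$

This proves (3.11).

For (3.12), choose a point of the stated cell in each of the rightmost $\lceil K/3\rceil$ intervals. By (3.7), $\tau$ falls by at least $1/(2\Lambda^2\ell)$ across the window of radius $3\Lambda^2\ell$ about each point. No point of the line is in more than $7\Lambda^2$ windows. Hence $\tau\ge K/(42\Lambda^4\ell)$ to the left of all the windows.

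The leftmost $\lceil K/3\rceil$ intervals lie more than $\ell$ to the left of these windows. By (3.5), $d\ge K/(84\Lambda^4\ell)$ on them, except where $f\le e^{-\Lambda}$. This bound on $d$ therefore holds with probability at least $M/3-Le^{-\beta\Lambda}\ge M/4$. Now apply (A3). ∎

LEMMA 3.5. *Let $1/n\le t\le1$, $\bar p=\min(p,r+1)$ and $t_*=t^{\bar p/(r+1)}$. If $x$ lies in a cell of length at most $t$, then*

$$P\big((-\infty,x+2t_*]\big)\preceq t_*^{r+1}.$$

PROOF. By (3.7), $\tau(x-3\Lambda^2t)\ge1/(2\Lambda^2t)$. Apply (3.5) with step $\Lambda^4t$. It shows that $d(y)\ge1/(4\Lambda^2t)$ whenever $y\le x-2\Lambda^4t$ and $f(y)>e^{-\Lambda}$. Since $t_*\ge t$, (A3) and (A4) give

$$P\big((-\infty,x-2\Lambda^4t_*]\big)\le(4L\Lambda^2t)^{\bar p}+Le^{-\beta\Lambda}\preceq t_*^{r+1}.$$

Use (3.2) with $J=[x-3\Lambda^4t_*,\,x+2t_*]$ and $E=[x-3\Lambda^4t_*,\,x-2\Lambda^4t_*]$. It gives $\sup_Jf\preceq t_*^r$, and the result follows. ∎

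We must also control the narrow minima of $f$. Call a dyadic interval of length $u$ a *dip* if $u^{r+1}<\eta$ and its parent is uneven and has probability at least $\Lambda^3\eta$.

LEMMA 3.6. *Suppose there is a dip of length $u$. Then $r\ge3$ and $\eta^{1/3}<u<1$, and the parent of the dip contains a point at which*

$$|f'|/f\ge1/(4u),\qquad f'^2/f\ge\Lambda^3\eta/(32u^3). \tag{3.13}$$

*Let $v$ be the largest power of two with $v^{r-2}\le\eta/u^3$. Then $u\le v\le1$. A dyadic interval of length $2v$ that contains a dip of length $u$ has probability at least $v^{r+1}$, and the number of such dips in it is $\preceq1$.*

PROOF. Let $y$ be the supremum of $f$ on the parent, so that $y\ge\Lambda^3\eta/(2u)$. By the mean value theorem, $|f'|\ge y/(4u)$ at some point of the parent. This gives (3.13). Since $f'^2/f\le C\Lambda$, we have $u^{r+1}<\eta<u^3$. The assertions about $r$, $u$ and $v$ follow.

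Let $J$ be an interval of length $2v$ as in the statement. At some point of $J$ we have $f'^2/f\ge\Lambda^3v^{r-2}/32$, so (3.3) gives $P(J)\ge v^{r+1}$.

To count the dips, consider the points of $J$ that satisfy (3.13) and $\alpha\le f'^2/f<2\alpha$, where $\alpha$ is a power of two. Only $O(\log n)$ values of $\alpha$ occur. At these points $|f'|\le8\alpha u$.

On $J$, the function $f''$ is within $\Lambda(2v)^{r-2}\le\alpha/16$ of a polynomial of degree at most $r-3$. Comparing that polynomial with $\alpha/8$, we divide $J$ into at most $r$ intervals. On each of them either $f''\ge\alpha/16$ throughout or $f''\le3\alpha/16$ throughout.

In an interval of the first kind, the points with $|f'|\le8\alpha u$ lie in a segment of length $256u$. In an interval of the second kind, each point $x$ under consideration is within $8u$ of an endpoint. Otherwise Taylor's formula would give

$$0<f\Big(x-\frac{2f(x)}{f'(x)}\Big)\le-f(x)+\frac{3\alpha}{8}\,\frac{f(x)^2}{f'(x)^2}<0.$$

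Thus all points of $J$ satisfying (3.13) are covered by $O(\log n)$ intervals of length $u$. This bounds the number of dips. ∎

We can now prove the upper bound.

THEOREM 3.1. *Let $r\ge2$, $0<\beta\le1$ and $2<p\le\infty$. Let $h$ be positive and $r$ times continuously differentiable on $\mathbb R$, and let $G$ satisfy* (A1)–(A4). *Then the estimator* (2.2) *satisfies*

$$R_n(d_n,G)\le n^{-q}(\log n)^C,\qquad n\ge n_0,$$

*where $q$ is given by* (1.4), *and $C$ and $n_0$ depend only on $r,\beta,p,L$.*

PROOF. By Lemma 2.1 it suffices to show that $\Delta(\mathbb R)\preceq n^{-q}$.

*Step 1. Cells that can be set aside.* Discard the cells with $\Delta(I)=0$. Discard also the cells longer than $n/2$, which contribute at most $4/n^2$ by Lemma 3.3.

If $p>r+1$, put $b=n^{-(1-q_1)/2}$. From (1.6),

$$b^{r+1}>\eta,\qquad \eta/b^2\approx T^2b^{r+1}\approx n^{-q_1}. \tag{3.14}$$

By Lemma 3.5, the cells of length at most $b$ all lie in a half-line of probability $\preceq b^{r+1}$. Since $\rho\le T$, they contribute $\preceq n^{-q_1}$. When $p>r+1$, we discard these cells too.

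*Step 2. A covering of the remaining cells.* Let $I$ be a remaining cell, of length $\ell$.

Suppose first that $\Delta(I)>2A\eta/\ell^2$. Let $w\le\ell$ be the smallest power of two with $\Delta(I)>2A\eta/w^2$. Lemma 3.3 supplies an uneven interval $J\subset I$ of length $w$, with $P(J)\preceq w^{r+1}$ and $\Delta(I)\le2A\Delta(J)$. Consequently,

$$\Delta(I)\preceq\min\{P(J)/\ell^2,\ \eta/w^2\}. \tag{3.15}$$

We say that $I$ is of *type* I.

Suppose next that $\Delta(I)\le2A\eta/\ell^2$. Write $m(J)=\min\{P(J),\eta\}$. Starting from $J=I$, replace $J$ by its parent until either $m(J)\le|J|^{r+1}$ or $J$ is a dip. The process stops because $m(J)\le\eta$. The final interval is of *type* II if the first condition holds, and of *type* III otherwise. We claim that it satisfies

$$\Delta(J)\preceq m(J)/|J|^2. \tag{3.16}$$

If $J=I$, this follows from our supposition and $\rho\le1/\ell$. Otherwise put $t=|J|$. Since the process did not stop at the preceding interval, $t^{r+1}\le2^{r+1}m(J)$. For the same reason, either $P(J)<\Lambda^3\eta$ or $J$ is not uneven.

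If $P(J)<\Lambda^3\eta$, then (3.16) follows from $\rho\le|f'/f|$ and (3.3). In the remaining case, $P(J)\ge\Lambda^3\eta$ and $f\ge P(J)/(2t)$ on $J$. For $H\in\mathcal F$ and $g=f_H-f$, (2.3) and (3.1) give

$$|g|+t|g'|\le C\{\eta P(J)\}^{1/2}/t,\qquad |f'|\le CP(J)/t^2\qquad\text{on }J.$$

Hence $f_H\ge f/2$ on $J$, and there

$$|d_H-d|=|g'-gf'/f|/f_H\le C\{\eta/P(J)\}^{1/2}/t.$$

This proves (3.16).

The intervals of the three types cover the remaining cells. If $p>r+1$, the first inequality in (3.14) shows that each remaining cell is itself of type I or II, so type III does not arise.

*Step 3. Grouping.* Group the intervals of type I by $\ell$, $w$ and the power of two $m$ with $m\le P(J)<2m$, where $J$ is as in (3.15). Group the distinct intervals of type II by their length, denoted by both $\ell$ and $w$, and by the power of two $m$ with $m\le m(J)<2m$. For a group of either type, let $K$ be its size and $R$ the sum of $\Delta$ over its members. Put $v=m^{1/(r+1)}$ and $M=Km\le1$. Then

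$$R\preceq K\min(m/\ell^2,\ \eta/w^2),\qquad v\preceq w\le\ell. \tag{3.17}$$

Group the distinct intervals of type III by their length $u$. Take $v$ as in Lemma 3.6. Let $K$ be the number of dyadic intervals of length $2v$ that contain members of the group, and put $M=Kv^{r+1}\le1$. By Lemma 3.6 and (3.16), the sum $R$ for this group satisfies

$$R\preceq K\eta/u^2,\qquad \eta\approx u^3v^{r-2},\qquad u\le v\le1. \tag{3.18}$$

The number of groups is $\preceq1$. For type III this follows from $\eta^{1/3}<u<1$. For types I and II, the interval $J$ contains a point where $f>n^{-D}$. Since $|f'|\le C\Lambda$,

$$\min\{\eta,\ n^{-D}w,\ n^{-2D}\}\preceq m\preceq w^{r+1}.$$

So $m,w,\ell$ all lie between $n^{-C}$ and $n$.

It remains to prove that $R\preceq n^{-q}$ for each group.

*Step 4. Groups with $K<\Lambda^7$.* It is enough to bound the contribution of one member. If $p>r+1$, apply (3.8) with $b/2<t\le b$ and use (3.14). This gives $\Delta(I)\preceq\eta/b^2+T^2b^{r+1}\preceq n^{-q_1}$.

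Now let $p\le r+1$. A member of type I or II contributes

$$\preceq\min(w^{r-1},\eta/w^2)\le\eta^{(r-1)/(r+1)}\le\eta^q,$$

by Lemma 3.1 with $\mu=r+1$. For a member of type III, apply Lemma 3.5 with $t=u$ at a point $x$ of a cell contained in it. Then apply (3.3) on $[x-2t_*,x+2t_*]$ and compare with (3.13). We obtain

$$\eta/u^3\preceq t_*^{r-2}=u^{p(r-2)/(r+1)}.$$

By (1.6), this implies $\eta/u^2\preceq\eta^{q_1}$.

*Step 5. Groups of type* I *or* II *with $K\ge\Lambda^7$.* Lemma 3.4 gives (3.11) and (3.12). We also have $M\preceq w^2$. For type I this is the last assertion of Lemma 3.2. For type II it follows from $M^{1/2}\le M^s\preceq\ell/K\le w$.

Suppose that $r\beta\ge2$ or $M\le v^2$. Then $v^{r+1}\le M\preceq v^\gamma$, so $M\approx v^\mu$ for some $\mu\in[\gamma,r+1]$. Thus $K\approx v^{\mu-r-1}$, and (3.12) gives $1/\ell\preceq v^{-\kappa}$, where $\kappa=\kappa(\mu)$. Also $1/\ell\preceq1/v$. With $\bar\kappa=\min(\kappa,1)$, (3.17) becomes

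$$R\preceq\min\big(v^{\mu-2\bar\kappa},\ \eta v^{\mu-r-3}\big)\le\eta^{(\mu-2\bar\kappa)/(r+3-2\bar\kappa)}.$$

The last step bounds the minimum by the weighted geometric mean in which $v$ cancels. The exponent is $Q(\mu)$ if $\kappa\le1$. If $\kappa>1$, it is at least $q$ by Lemma 3.1.

Suppose instead that $r\beta<2$ and $M>v^2$. Then $\gamma=2$ and $K\ge M^{-(r-1)/2}$. From (3.12), (3.17) and $M\preceq w^2$,

$$R\preceq M^{1-2s}/K^2,\qquad R\preceq K\eta/M.$$

Hence $R\preceq M^{r-2s}$ and $R^3\preceq\eta^2M^{-1-2s}$. Eliminating $M$ gives

$$R\preceq\eta^{(2r-4s)/(3r+1-4s)}=\eta^{Q(2)}\le\eta^q.$$

*Step 6. Groups of type* III *with $K\ge\Lambda^7$.* Apply Lemma 3.4 with $t=2v$ and $\ell=u$. It gives $M\preceq v^{r\beta}$ and $M^{1/2}\le M^s\preceq u/K\le v$. As in Step 5, $M\approx v^\mu$ for some $\mu\in[\gamma,r+1]$, and $v^\kappa\preceq u$. By (3.18), $R\preceq v^{\mu-3}u$.

If $\kappa<1$, then $v^\kappa\preceq u\le v\le v^\kappa$. So $\eta\approx v^{r+3-2\kappa}$ and $R\preceq v^{\mu-2\kappa}\approx\eta^{Q(\mu)}$.

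If $\kappa\ge1$, we use $q>1/3$, which holds because $r\ge3$. It gives

$$R/\eta^q\preceq v^{\mu-3-q(r-2)}u^{1-3q}\preceq v^{\mu-3+\kappa-q(r-2+3\kappa)}\le1.$$

All groups have now been bounded. ∎

**4. Examples.** The first example shows that $q$ cannot be increased. Attaching independent binary choices to separated locations is a standard method; see Shen and Wu (2022) and Liu (2026) for its use in empirical Bayes problems. Combining all scales in one random parameter, to obtain a bound at a fixed parameter, follows the approach of Antos, Györfi and Kohler (2000). The work here lies in realizing the required perturbations within one exponential family while retaining (A1)–(A4).

THEOREM 4.1. *Let $r\ge2$, $0<\beta\le1$ and $2<p\le\infty$. There exist a positive $h\in C^\infty(\mathbb R)$ with $\Omega\supset(0,\infty)$, constants $L,c>0$, and a set $\mathcal G$ of priors satisfying* (A1)–(A4) *and $\|\theta\|_{L^p(G)}\le L$, with the following property. For every sequence of empirical Bayes estimators $\{d_n\}$, the inequality*

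$$R_n(d_n,G)\ge c\,n^{-q}(\log n)^{-6} \tag{4.1}$$

*holds*

(i) *for each large $n$, at some $G\in\mathcal G$;*

(ii) *for infinitely many $n$, at one fixed $G\in\mathcal G$;*

(iii) *for all large $n$, at one fixed $G\in\mathcal G$, provided the minimum in* (1.4) *is attained at some $\mu<r+1$. This is always the case when $p=\infty$.*

PROOF. Fix a minimizer $\mu$ in (1.4), less than $r+1$ if possible, and let $\kappa=\kappa(\mu)$. Let $\chi\le1$ be an infinitely differentiable function that is positive on $(-1,1)$ and zero elsewhere. In this proof $\asymp$ denotes equality up to constant factors.

*Step 1. The bumps.* For integers $j\ge j_0$, where $j_0$ is large, put

$$w=w_j=2^{-j},\qquad \epsilon=j^{-2}w^{-\kappa},\qquad K_j=\lceil j^{-2}w^{\mu-r-1}\rceil.$$

Since $\gamma\le\min(\mu,r)$ and $\mu\le r+1$,

$$\sum_jK_jw_j^{r+1-\gamma}<\infty,\qquad K_jw^{r+1}\le2w^\mu,\qquad K_j\epsilon\le2j^{-2}w^{-s\mu}. \tag{4.2}$$

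If $\kappa\le1$, then $\epsilon w\le1$, and we define

$$g(x)=w^r\chi^2(x/w),\qquad \varphi(x)=\tfrac12\tanh(\epsilon x/2).$$

If $\kappa>1$, then $u=\pi/\epsilon\le w/2$, and we define

$$g(x)=w^{r-2}(x^2+u^2)\chi^2(x/w),\qquad \varphi(x)=\frac{u^2}{x^2+u^2}.$$

In both cases $-1/2\le\varphi\le1$. The product $(1+e^{-\epsilon x})(1+\varphi(x))$ is the Laplace transform of a positive measure on $[0,\epsilon]$, since in the two cases it equals

$$\tfrac32+\tfrac12e^{-\epsilon x}\qquad\text{and}\qquad 1+e^{-\epsilon x}+u\int_0^\epsilon\sin(u\theta)e^{-\theta x}\,d\theta.$$

The first $r$ derivatives of $g$ and $g\varphi$ are bounded uniformly in $j$. In the second case this is because $g\varphi=w^{r-2}u^2\chi^2(x/w)$, although $\varphi$ varies on the shorter scale $u$. Also,

$$g\le2w^r,\qquad \int g\le4w^{r+1}\le1,\qquad \int_{\{g>0\}} g'^2/g\le Cw^{r-1}. \tag{4.3}$$

Put

$$A_j=\int g\varphi^2,\qquad S_j=\int g\Big(\frac{\varphi'}{1+\varphi}\Big)^2.$$

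In the first case $A_j\asymp w^{r+3}\epsilon^2$ and $S_j\asymp w^{r+1}\epsilon^2$. In the second, $A_j\asymp w^{r-2}u^3$ and $S_j\asymp w^{r-2}u$. Thus

$$\begin{aligned}A_j&\asymp j^{-4}w^{r+3-2\kappa},& K_jS_j&\ge cj^{-6}w^{\mu-2\kappa}&&\text{if }\kappa\le1,\\ A_j&\asymp j^{6}w^{r-2+3\kappa},& K_jS_j&\ge cw^{\mu-3+\kappa}&&\text{if }\kappa>1.\end{aligned} \tag{4.4}$$

In either case,

$$K_jS_j\ge cj^{-6}A_j^q. \tag{4.5}$$

*Step 2. Placing the bumps.* Take $K_j$ copies of the bump of stage $j$, and number all the copies $i=1,2,\dots$ in order of stage. Whenever $i$ and $j$ appear together, $j$ is the stage of copy $i$. Let $\epsilon_i$ be its value of $\epsilon$, and put

$$\theta_i=1+2\sum_{l<i}\epsilon_l\quad\text{if }p<\infty,\qquad\qquad \theta_i=2\sum_{l>i}\epsilon_l\quad\text{if }p=\infty.$$

The intervals $\Theta_i=[\theta_i,\theta_i+\epsilon_i]$ are disjoint. For $p<\infty$ they increase to infinity, and (4.2) gives

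$$\theta_i+\epsilon_i\le Cj^{-2}w_j^{-s\mu}. \tag{4.6}$$

For $p=\infty$ they are bounded and decrease to zero.

Given locations $x_i$ and weights $c_i>0$, put $g_i=g(\cdot-x_i)$, $\varphi_i=\varphi(\cdot-x_i)$ and $U_i=[x_i-1,x_i+1]$. For $a\in\{0,1\}$ let

$$\Psi_i^a(x)=c_ie^{-\theta_i(x-x_i)}\{1+e^{-\epsilon_i(x-x_i)}\}\{1+a\varphi_i(x)\}.$$

This is the Laplace transform of a positive measure on $\Theta_i$. For $\sigma\in\{0,1\}^{\mathbb N}$ put

$$\psi_\sigma=\sum_i\Psi_i^{\sigma_i},\qquad \omega_i=\Psi_i^0/\psi_0,$$

where the subscript $0$ denotes the zero sequence.

Let $\xi_i=\min(1/2,\,A_j,\,S_j^{1/2}/8)$, and choose $y_i\ge i$ with $\int_{|x|>y_i}e^{-x^2}dx\le A_j$. We claim that $x_i$ and $c_i$ can be chosen so that the $U_i$ are disjoint, the series converge locally uniformly, and

$$\|\psi_\sigma/\Psi_i^{\sigma_i}-1\|_{C^r(U_i)}\le\xi_i\qquad\text{for all }\sigma\text{ and }i, \tag{4.7}$$

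$$\omega_i\le\xi_i\quad\text{on }[-y_i,y_i]\cup\bigcup_{l\ne i}U_l\qquad\text{for }i\ge2. \tag{4.8}$$

Start with $x_1=0$ and $c_1=1$. Once the first $i-1$ copies have been placed, choose $\vartheta$ strictly between $\Theta_{i-1}$ and $\Theta_i$, and put $c_i=e^{-\vartheta x_i}$. Let $x_i\to-\infty$ if $p<\infty$, and $x_i\to+\infty$ if $p=\infty$.

Then $(\theta-\vartheta)x_i\to-\infty$ uniformly for $\theta\in\Theta_i$. Hence $\Psi_i^a$ and its derivatives tend to zero on compact sets. For $l<i$, we have $(\vartheta-\theta)x_i\to-\infty$ uniformly for $\theta\in\Theta_l$. Hence $c_i^{-1}\Psi_l^a(x_i+\cdot)$ and its derivatives tend to zero on $[-1,1]$, whereas $c_i^{-1}\Psi_i^a(x_i+\cdot)$ is a fixed positive function.

We may therefore fix $x_i$ so far out that, for all $l<i$ and $a,a'\in\{0,1\}$,

$$\|\Psi_i^a/\Psi_l^{a'}\|_{C^r(U_l)},\qquad \|\Psi_l^a/\Psi_i^{a'}\|_{C^r(U_i)},\qquad \sup_{[-y_i,y_i]}\Psi_i^a/\Psi_1^0$$

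are all at most $i^{-1}2^{-i}\min(\xi_1,\dots,\xi_i)$. Summing these bounds proves the claim.

*Step 3. The family and the priors.* To make the carrier positive, we add a background

$$\zeta(x)=\sum_{l\in\mathbb Z}b_{|l|}\chi^2(x-l),\qquad 0<b_{l+1}\le b_l/2\quad(l\ge0).$$

We have $\psi_0/2\le\psi_\sigma\le2\psi_0$ and $|\psi_\sigma(z)|\le\psi_\sigma(\operatorname{Re}z)$. By Cauchy's estimates, each derivative of $\psi_\sigma/\psi_0$ is bounded on compact sets, uniformly in $\sigma$. So we can take the $b_l$ small enough that $\zeta(x)\le e^{-x^2}$ and $|(\zeta\psi_\sigma/\psi_0)^{(r)}|\le1$ for all $\sigma$. Define

$$F=\zeta+\sum_ig_i,\qquad h=F/\psi_0.$$

Then $h$ is positive and infinitely differentiable, and $F$ is integrable by (4.2).

Let $\theta>0$. On the half-line toward which the $x_i$ move, $e^{-\theta x}\le C\Psi_i^0(x)$ for some $i$, so $he^{-\theta x}\le CF$ there. Far out on the other half-line, $F\le e^{-x^2}$ and $\psi_0\ge e^{-\theta_1x}$. Hence $Z(\theta)<\infty$.

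Let $\nu_\sigma$ be the measure with Laplace transform $\psi_\sigma$, and put

$$N_\sigma=\int h\psi_\sigma,\qquad dG_\sigma=N_\sigma^{-1}Z(\theta)\,d\nu_\sigma.$$

Then $G_\sigma$ is a probability measure, with marginal density

$$f_\sigma=N_\sigma^{-1}F\psi_\sigma/\psi_0=N_\sigma^{-1}F\Big(1+\sum_i\sigma_i\omega_i\varphi_i\Big). \tag{4.9}$$

Uniformly in $\sigma$, we have $N_\sigma\asymp1$ and $f_\sigma\asymp F$. Let $\mathcal G=\{G_\sigma\}$. By (4.8) and the choice of $y_i$,

$$\int(F-g_i)\omega_i\le CA_j. \tag{4.10}$$

*Step 4. The conditions.* Condition (A1) follows from (4.7), the bounds on $g$ and $g\varphi$, and the choice of $\zeta$.

By (4.3) and (4.10), $G_\sigma(\Theta_i)\le C\int F\omega_i\le Cw_j^{r+1}$. For finite $p$, (4.2) and (4.6) now give

$$\int\theta^p\,dG_\sigma\le C\sum_jj^{-2p}<\infty.$$

For $p=\infty$ the supports are uniformly bounded. In both cases (A3) follows by Jensen's inequality.

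For (A2), note that $h'/h=F'/F+d_{G_0}$. By the Cauchy–Schwarz inequality, $\int F'^2/F$ is at most the sum of the corresponding integrals for the individual bumps in $F$. Therefore

$$\int F'^2/F\le C\sum_lb_l+C\sum_jK_jw_j^{r-1}<\infty.$$

Since $f_\sigma\asymp F\asymp f_0$, (A2) follows.

For (A4), (4.3) gives

$$\int g_i\,1\{g_i\le t\}\le2w_j\min(t,2w_j^r)\le4t^\beta w_j^{r+1-r\beta},$$

and the sum over $i$ is at most $Ct^\beta$ by (4.2). For the background, $\zeta\ge c_0b_{|l|}$ on $[l-\frac12,l+\frac12]$, for some $c_0>0$. Let $l_0\ge0$ be the first index with $c_0b_{l_0}\le t$. Then $\{\zeta\le t\}\subset\{|x|\ge l_0-\frac12\}$, and so

$$\int\zeta\,1\{\zeta\le t\}\le t+C\sum_{l\ge l_0}b_l\le Ct.$$

Hence $\int F\,1\{F\le t\}\le Ct^\beta$, which gives (A4).

*Step 5. The regret.* Fix $j>j_0$ and write $K=K_j$. Let $\sigma^\circ$ be obtained from $\sigma$ by setting the $K$ coordinates of stage $j$ to zero. Since $\sum_i\omega_i=1$, (4.9) and (4.10) give

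$$\int\frac{(f_\sigma-f_{\sigma^\circ})^2}{f_{\sigma^\circ}}\le C\int F\Big(\sum_{i\text{ of stage }j}\sigma_i\omega_i\varphi_i\Big)^2\le C\sum_{i\text{ of stage }j}\int F\omega_i\varphi_i^2\le C_1KA_j. \tag{4.11}$$

The first inequality holds because its left side is $(N_{\sigma^\circ}/N_\sigma)^2$ times the variance of $\psi_\sigma/\psi_{\sigma^\circ}-1$ under $f_{\sigma^\circ}$.

For large $n$, take the first $j$ with $C_1nA_j\le1/16$. By (4.4), $A_j\asymp1/n$ and $j\asymp\log n$.

For a copy $i$ of this stage, the two functions $-(\log\Psi_i^a)'$, $a=0,1$, are at distance $S_j^{1/2}$ in $L^2(g_i\,dx)$. By (4.7), $d_{G_\sigma}$ is within $S_j^{1/2}/4$ of the one with $a=\sigma_i$. Let $\hat\sigma_i$ index the one nearer to $d_n$, breaking ties by a fixed rule. Let $Y_\sigma$ be the number of copies of stage $j$ with $\hat\sigma_i\ne\sigma_i$. Each such copy has $\int(d_n-d_{G_\sigma})^2g_i\ge S_j/16$. Hence

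$$\int(d_n-d_{G_\sigma})^2f_\sigma\ge cS_jY_\sigma. \tag{4.12}$$

Now let the coordinates of $\sigma$ be independent fair bits. Write $\operatorname{Ave}$ for expectation over $\sigma$, and $\Pr_\sigma$ for the law of the sample under $G_\sigma$. The law $\Pr_{\sigma^\circ}$ does not involve the bits of stage $j$. Thus Hoeffding's bound for the binomial distribution gives

$$\operatorname{Ave}\,\Pr\nolimits_{\sigma^\circ}\{Y_\sigma\le K/4\}\le e^{-K/8}.$$

By (4.11), the likelihood ratio of $\Pr_\sigma$ to $\Pr_{\sigma^\circ}$ has second moment at most $e^{K/16}$ under $\Pr_{\sigma^\circ}$. The Cauchy–Schwarz inequality yields

$$\operatorname{Ave}\,\Pr\nolimits_\sigma\{Y_\sigma\le K/4\}\le e^{-K/32}.$$

Consequently $\Pr_\sigma\{Y_\sigma\le K/4\}\le e^{-K/64}$ outside a set of $\sigma$ of measure at most $e^{-K/64}$. For $\sigma$ outside this set, (4.12) and (4.5) give

$$R_n(d_n,G_\sigma)\ge cK_jS_j\ge c'n^{-q}(\log n)^{-6}.$$

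For every large $n$, then, (4.1) holds on a set of $\sigma$ of measure at least $1-e^{-1/64}$. This proves (i). The upper limit of these sets has at least the same measure, which proves (ii). If $\mu<r+1$, then $K$ exceeds a positive power of $n$, and (iii) follows from the Borel–Cantelli lemma. For $p=\infty$, $Q$ is increasing, so we may take $\mu=\gamma<r+1$. ∎

Since the estimator (2.2) does not depend on $L$, the two theorems give the following answer in the fixed-prior formulation used by Lin.

COROLLARY 4.1.1. *Fix $r\ge2$, $0<\beta\le1$ and $2<p\le\infty$. Call $q'$ attainable if, for each positive $h\in C^r(\mathbb R)$, some sequence $\{d_n\}$ has $R_n(d_n,G)=O(n^{-q'})$ at every $G$ satisfying* (A1)–(A4) *for some $L$. Then every $q'<q$ is attainable, and no $q'>q$ is attainable.*

Our last example explains the restriction to the whole line in Theorem 3.1. On $(0,\infty)$, let $u=n^{-1/5}$ and $h(x)=(x+u)^2$. The functions

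$$e^{-x}\qquad\text{and}\qquad e^{-x}\Big\{1+\frac{u^3}{(x+u)^2}\Big\}=e^{-x}+u^3\int_0^\infty ye^{-uy}e^{-(1+y)x}\,dy$$

are Laplace transforms of positive measures. They define two priors, with marginal densities proportional to $(x+u)^2e^{-x}$ and $\{(x+u)^2+u^3\}e^{-x}$. Both satisfy (A1)–(A4) on the half-line, with $\beta=1$, $p=\infty$ and $L$ depending only on $r$.

The chi-square divergence between these marginals is $O(u^5)=O(1/n)$. The Bayes rules differ by at least $1/5$ on $(0,u)$, where both densities are of order $u^2$. By the two-point argument, every estimator has regret at least $cu^3=cn^{-3/5}$ at one of the two priors. For $r\ge3$ the exponent $3/5$ is smaller than $q=(r+2)/(r+5)$. Thus the bound of Theorem 3.1, which is uniform in $h$, fails on a half-line. The carrier in this example depends on $n$, and we leave open the best exponent for a fixed carrier on a half-line.
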